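# Limits of Local Delay Adaptation and Arbitrary Learning Curves for Policy Optimization with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy Optimization (PO) is usually adapted to delay *locally*: each state corrects its stale feedback using only its own policies. We ask whether such a correction can restore a basic property of non-delayed PO, convergence in every fixed MDP at every learning rate. The answer is negative, even with exact feedback and a delay of one episode. We consider all finite-memory local rules that are smooth at the uniform policy and settle on a single policy when actions are tied. For each such rule, *every* periodic sequence is, up to scale and shift, an exact learning curve in some finite MDP, while all importance ratios stay arbitrarily close to one. The class covers the delay-adapted ratio, clipping, momentum, optimism and averaged anchors. We also prove cycling for the cost-weighted update of Delay-Adapted PO, and linear regret from the uniform policy for its advantage-weighted variant.

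## 1 Introduction

In a fixed MDP with exact $Q$-functions, exponential-weights Policy Optimization (PO) improves in every iteration and converges for every learning rate (Agarwal et al., 2021; Xiao, 2022). Under *delayed feedback*, it must update the current policy with the $Q$-function of an older one.

Lancewicki et al. (2023) address this with Delay-Adapted PO (DAPO). It multiplies the feedback of episode $j$, which arrives $d$ episodes late, by
$$r^j(s,a)=\frac{\pi^j(a|s)}{\max\{\pi^j(a|s),\pi^{j+d}(a|s)\}}.$$
This ratio is computed within one state, which lets them carry it over to function approximation and to a PPO variant called DAPPO. Their theory uses changing costs and a very small learning rate. Their experiments use fixed environments and the learning rate of non-delayed PPO. There the ratio helps, but performance still falls as the delay grows. This suggests a question: *can this ratio, or any other correction computed within one state, make delayed PO as stable as non-delayed PO?*

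**Our Contributions.** We show that no *settling* local rule can (Theorem 3.1). Settling means, to first order, that the rule approaches one policy when its actions are tied. Once the learning rate times the horizon exceeds a constant, such a rule can follow a prescribed periodic learning curve forever. In a natural family of anchored updates, exactly one member escapes: the one that runs $d+1$ independent learners (Corollary 3.2).

We then treat the two uses of the delay-adapted ratio:

1. *DAPO.* Multiplying costs by the ratio gives a rule outside our class. It also realizes every periodic curve (Theorem 4.1).
2. *DAPPO.* When the ratio multiplies advantages, the cycle can be reached from the uniform policy, which gives linear regret in a fixed MDP (Theorem 5.1).

The main difficulty is that there is no adversary. Each state must be driven by the learning of other states, and the oscillation must be regenerated exactly despite discounting. We reduce this to the sign of a quadratic form, which any delay makes indefinite.

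### 1.1 Additional Related Work

Regret bounds for delayed adversarial MDPs were improved by van der Hoeven et al. (2023) and Kulkarni et al. (2026). Running independent copies of a learner is the reduction of Weinberger & Ordentlich (2002) and Joulani et al. (2013).

In fixed environments, asynchronous PO has convergence guarantees under conditions on step size and staleness (Shen et al., 2023; Su et al., 2026), and Song et al. (2026) study its collapse. Proposed remedies include decoupled anchors (Hilton et al., 2022) and staleness-dependent clipping (Yang et al., 2026). These works concern particular algorithms. The closest negative result we know is that asynchronous policy iteration can cycle under a bad order of updates (Williams & Baird, 1993). Our result covers a whole class of rules, with a constant delay and exact policy evaluation.

Its form is inspired by Greenbaum et al. (1996) on GMRES. Lemma A.1 adapts self-generating sets (Abreu et al., 1990) and the tangent-hyperplane argument of Fudenberg et al. (1994) from repeated games.

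## 2 Preliminaries

An MDP has finitely many states and actions, an initial state $s_{\rm init}$, and fixed costs in $[0,1]$. After each step the episode ends with probability $1/H$, so values are discounted by $\gamma=1-1/H$. We write $V^k$, $Q^k$ and $A^k=Q^k-V^k$ for the value, $Q$-function and advantage of the policy $\pi^k$ of episode $k$. The regret is $R_K=\sum_{k\le K}(V^k-V^*)(s_{\rm init})$.

Feedback from episode $k$ arrives at the end of episode $k+d$. A *local rule* with learning rate $\eta$ and memory $m>d$ computes $\pi^k(\cdot|s)$ as a fixed function of
$$\big(\pi^{k-i}(\cdot|s)\big)_{1\le i\le m}\qquad\text{and}\qquad\big(\eta A^{k-i}(s,\cdot)\big)_{d<i\le m}.$$
A *run* is a sequence of full-support policies that obeys the rule after its first $m$ terms.

**Additional notations.** Our MDPs have two actions, $+$ and $-$. At a given state, let
$$p_k=\pi^k(+),\qquad z_k=\ln\frac{p_k}{1-p_k},\qquad u_k=\eta\big(Q^k(+)-Q^k(-)\big).$$
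The scaled advantages are
$$a_k^+=(1-p_k)u_k,\qquad a_k^-=-p_ku_k. \tag{1}$$
A local rule then reads $z_k=F(z_{k-1},\dots,z_{k-m};u_{k-d-1},\dots,u_{k-m})$.

**Assumption 2.1 (Settling rule).** $F$ is continuous near the origin, and at the origin
$$F=\sum_{i=1}^m\alpha_iz_{k-i}-\sum_{i=d+1}^m\beta_iu_{k-i}+o(\|(z,u)\|),\qquad F(0)=0. \tag{2}$$
Moreover, $\sum_i\beta_i>0$, and the only root of $1-\sum_i\alpha_i\zeta^i$ in the closed unit disk is a simple root at $\zeta=1$.

The root condition says that, with zero advantages, the linearized rule preserves constant histories and converges from all others.

**Simplifying assumptions.** Feedback is exact and there are no exploration bonuses, so the failures below are not caused by sampling. Episodes have random length, unlike the fixed length in the theory of Lancewicki et al. (2023). Our constructions rely on revisiting states.

## 3 Local Delay Adaptation for Tabular MDP

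The basic example is
$$\pi^{k+1}(a|s)\propto\pi^k(a|s)\exp\Big(-\eta\,w\Big(\tfrac{\pi^k(a|s)}{\pi^{k-d}(a|s)}\Big)A^{k-d}(s,a)\Big), \tag{3}$$
where $w$ is continuous near $1$ and $w(1)=1$. The weights $\min\{1,1/x\}$, $1$ and $1/x$ give an exponential-weights step on the unclipped objectives of DAPPO and its two baselines, DPPO and NDPPO. Rule (3) is settling, with $\alpha_1=\beta_{d+1}=1$.

It stays settling under each of the following changes:

- clipping or masking of ratios outside a neighborhood of $1$;
- another smooth, strongly convex mirror map;
- heavy-ball momentum with coefficient in $(-1,1)$;
- averaging or optimistic extrapolation of finitely many past advantages.

**Theorem 3.1.** Fix a settling local rule with $d\ge1$, a periodic real sequence $(f_k)$, and $\epsilon>0$. There is a constant $C$ such that, whenever $H\min\{\eta,1\}\ge C$, some two-action MDP with at most $C$ states has a periodic run with
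$$V^k(s_{\rm init})=v+\frac{H}{C\max\{\eta,1\}}\,f_k\qquad\text{for all }k, \tag{4}$$
where $v$ is a constant. Along this run, $|z_k|\le\epsilon$ and $|u_k|\le\epsilon$ at every state.

For $\eta\le1$ and nonconstant $f$, the value thus swings by a fixed fraction of $H$ forever. Yet every state sees a nearly uniform policy, tiny updates and ratios close to one. A test that reacts only to large local ratios never fires.

The theorem is consistent with the regret bounds of DAPO, whose learning rate is far below $1/H$. It shows that every settling local rule needs $\eta=O(1/H)$, a restriction that non-delayed PO does not have.

**Corollary 3.2.** Let $d\ge1$, $\eta>0$ and $\alpha\in[0,1]$, and consider
$$\pi^{k+1}\propto(\pi^k)^{1-\alpha}(\pi^{k-d})^{\alpha}e^{-\eta A^{k-d}}.$$
Then $V^k\to V^*$ for every horizon, MDP and run if and only if $\alpha=1$.

*Proof.* For $\alpha<1$ and $|\zeta|\le1$, the equation $(1-\alpha)\zeta+\alpha\zeta^{d+1}=1$ forces $\zeta=1$. This root is simple, so Theorem 3.1 applies. For $\alpha=1$, each residue class modulo $d+1$ runs non-delayed PO. Its values converge to $V^*$ for every $\eta>0$ and every full-support initial policy (Xiao, 2022). ∎

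So independent copies are safe, while an arbitrarily weak coupling between them is not.

**Remark 3.3.** Dropping any one of the main hypotheses admits a convergent rule. Without delay, use ordinary PO. Without settling, use $\alpha=1$. Without locality, reweight the whole remaining trajectory to recover $Q^k$. With a rule that depends on $k$, hold each policy until its feedback arrives.

*Proof sketch of Theorem 3.1.* We identify a state with the sequence $x\in\mathbb R^P$ of values it should have over one period. A *pump* is a periodic solution $(z,u)$ of the rule at a single state. If state $x$ runs a pump, its two actions need the values $x+a^\pm$. Transitions can supply them when, up to constants, both lie strictly inside the convex hull of all states.

We place the states on a large sphere. It then suffices to find, for each outward normal $N$, a pump with $\langle N,a^\pm\rangle<0$. For small pumps this amounts to
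$$\sum_kN_ku_k=0\qquad\text{and}\qquad\sum_kN_ku_kz_k>0.$$
For non-delayed PO this is impossible when $N=e_{k+1}-e_k$, which reflects monotone improvement. With delay it is possible for every zero-sum $N\neq0$. Appendices A and B give the full proof.

## 4 DAPO for Fixed Costs

Set the exploration parameter of DAPO to zero, which removes its bonus, and replace its estimator by its conditional mean. For $d=1$ this gives
$$\pi^{k+1}(a|s)\propto\pi^k(a|s)\exp\big(-\eta\,r^{k-1}(s,a)\,Q^{k-1}(s,a)\big). \tag{5}$$
This update changes when a constant is added to $Q$, so Theorem 3.1 does not apply.

**Theorem 4.1.** For every periodic $(f_k)$ there is a constant $C$ such that, whenever $H\min\{\eta,1\}\ge C$, some two-action MDP with at most $C$ states has a periodic run of (5) with $V^k(s_{\rm init})=v+f_k/\eta$ for all $k$.

*Proof sketch.* The ratio discounts the cost of an action whose probability is rising, so that action rises faster. A vanishing input can therefore flip the policy, and during the flip the rising action's feedback is ignored. Two flips per period produce all the required pumps. See Appendix C.

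## 5 Delay-Adapted PPO from the Uniform Policy

The runs above start from a history chosen by the construction. For rule (3) with $d=1$, the standard initialization suffices.

**Theorem 5.1.** Consider (3) with $d=1$ and $\pi^1=\pi^2$ uniform. For every periodic $(f_k)$ and $\epsilon>0$ there is a constant $C$ such that, whenever $H\min\{\eta,1\}\ge C$, some two-action MDP with at most $C$ states satisfies (4) for all $k\ge3$. Moreover, $|z_k|,|u_k|\le\epsilon$ everywhere.

Taking $f_k=(-1)^k$ gives $R_K=\Omega(HK)$ for every $\eta\in[C/H,1]$, in one MDP that does not depend on $K$.

*Proof sketch.* We add coordinates for the first three distinct policies. The first updates always improve the value, so some normals have no pump. Moving the center of the sphere makes those normals unnecessary. See Appendix D.

## 6 Future Work

Our constants come from compactness and are not explicit. We do not show that the cycles attract nearby runs or survive sampling noise, so they need not be the cause of the failures seen in experiments. Uniform initialization remains open for general settling rules and for (5). Rules that are not differentiable at a tie, such as sign updates, are not covered.

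## References

- Abreu, Pearce, Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.
- Agarwal, Kakade, Lee, Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- Fudenberg, Levine, Maskin. The folk theorem with imperfect public information. *Econometrica*, 1994.
- Greenbaum, Pták, Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 1996.
- Hilton, Cobbe, Schulman. Batch size-invariance for policy optimization. *NeurIPS*, 2022.
- Joulani, György, Szepesvári. Online learning under delayed feedback. *ICML*, 2013.
- Kulkarni, Nguyen, Chang, Dai. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- Lancewicki, Rosenberg, Sotnikov. Delay-adapted policy optimization and improved regret for adversarial MDP with delayed bandit feedback. *ICML*, 2023.
- Shen, Zhang, Hong, Chen. Towards understanding asynchronous advantage actor-critic. *IEEE Trans. Signal Process.*, 2023.
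- Song et al. Scaling laws for collapse in asynchronous GRPO. arXiv:2607.01083, 2026.
- Su, Liu, Zhang, Wu. A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273, 2026.
- van der Hoeven, Zierahn, Lancewicki, Rosenberg, Cesa-Bianchi. A unified analysis of nonstochastic delayed feedback for combinatorial semi-bandits, linear bandits, and MDPs. *COLT*, 2023.
- Weinberger, Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.
- Williams, Baird. Analysis of some incremental variants of policy iteration. Technical report, Northeastern University, 1993.
- Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.
- Yang et al. Stale but stable: Staleness-adaptive trust regions for stabilizing asynchronous reinforcement learning. arXiv:2607.18722, 2026.

# Appendix

Time is indexed by $t$. Let $E\subset\mathbb R^n$ be the zero-sum subspace, and let $\bar a$ be the projection of $a$ onto $E$. A pair $(a^+,a^-)$ *serves* $N\in E$ if $\langle N,a^+\rangle<0$ and $\langle N,a^-\rangle<0$. The pair of a pump is given by (1). The zero pump $z=u=0$ solves every rule we consider.

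## A From Pumps to an MDP

**Lemma A.1.** Let $e,f\in E$, and let $\mathcal P$ be a set of pairs containing $(0,0)$. Suppose that every nonzero $N\in E$ with $\langle N,e\rangle\ge0$ is served by a pair in $\mathcal P$. Then there are $\gamma_0\in(0,1)$, a finite set $\mathcal S\subset E$ containing a point $f+\mu e$ with $\mu\in\mathbb R$, and pairs $(a_x^+,a_x^-)\in\mathcal P$ such that
$$x+\bar a_x^\pm\in\operatorname{int}\big(\gamma_0\operatorname{conv}(\mathcal S\cup\{0\})\big)\qquad\text{for all }x\in\mathcal S. \tag{6}$$
Interiors are taken in $E$.

*Proof.* Serving is an open condition on $N$. By compactness there are $\delta,R>0$ and finitely many pairs with $\|a^\pm\|\le R$ such that every unit $N$ with $\langle N,e\rangle\ge-\delta$ has $\langle N,a^\pm\rangle\le-\delta$ for one of them.

Let $B\subset E$ be the ball with radius $\rho>\max\{R^2/\delta,\|f\|\}$ and center $o=2\rho e/\delta$. Put $\mathcal B=\operatorname{conv}(B\cup\{0\})$, and consider a point $x=o+\rho N$ of $\partial B$.

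- If $\langle N,e\rangle\ge-\delta$, one of the pairs gives $\|x+\bar a^\pm-o\|^2\le\rho^2-2\rho\delta+R^2<\rho^2$.
- Otherwise $\langle N,x\rangle<0$, so $(1+s)x\in\operatorname{int}B$ for small $s>0$. Hence $x\in\operatorname{int}\mathcal B$, and we use the zero pair.

In both cases $x+\bar a^\pm\in\operatorname{int}\mathcal B$, and the same pair works on a closed neighborhood of $x$. Finitely many such neighborhoods cover $\partial B$. We can therefore assign pairs so that all the points $x+\bar a_x^\pm$, together with $o+f$, lie in one compact subset of $\operatorname{int}\mathcal B$.

Let $\mathcal S$ be a finite net of $\partial B$ together with $o+f$, which gets the zero pair. As the net gets finer and $\gamma_0\to1$, the convex set $\gamma_0\operatorname{conv}(\mathcal S\cup\{0\})$ tends to $\mathcal B$ in Hausdorff distance. Its interior thus eventually contains that compact subset. ∎

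**Lemma A.2.** Suppose that each $x\in\mathcal S$ has sequences $(z^x,u^x)$ whose pair satisfies (6). Let
$$L\ge\frac{\max_{x,\pm}\|a_x^\pm\|_\infty}{1-\gamma_0},\qquad C\ge\frac{2L+1}{1-\gamma_0},\qquad 1\le\kappa\le\frac{H\min\{\eta,1\}}{C}.$$
Then there is an MDP on $\mathcal S$ and two absorbing states in which, for every $t$, the policy with log-odds $(z_t^x)_x$ has
$$\eta V(x)=\kappa(L+x_t),\qquad \eta A(x,\pm)=a_{x,t}^\pm.$$

*Proof.* The absorbing states cost $0$ and $1$ per step under both actions, so their values are $0$ and $H$. All other costs are zero.

Fix $x$ and an action, and let $a$ be its advantage sequence, with mean $c$. By (6),
$$x+a=c\mathbf 1+\sum_{y\in\mathcal S}\lambda_yy,\qquad\lambda_y\ge0,\qquad\Lambda:=\sum_y\lambda_y\le\gamma_0.$$
Give weight $1-1/\kappa$ to a self-loop, weight $\lambda_y/\kappa$ to each $y$, and weight $((1-\Lambda)L+c)/(\eta H)\ge0$ to the costly absorbing state. These weights sum to at most
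$$1-\frac{1-\gamma_0}{\kappa}+\frac{2L}{\eta H}\le1-\frac1H=\gamma.$$
Use the weights divided by $\gamma$ as transition probabilities, and send the remaining probability to the free absorbing state.

Backing up the claimed values gives
$$\eta Q=(\kappa-1)(L+x_t)+\sum_y\lambda_y(L+y_t)+(1-\Lambda)L+c=\kappa(L+x_t)+a_t.$$
Since $p_ta_t^++(1-p_t)a_t^-=0$, these values solve the policy's Bellman equation, whose solution is unique. ∎

## B Settling Rules

### B.1 Proof of Theorem 3.1

Take a period $P$ of $f$ that is large enough for Lemma B.2 below, and center $f$. Apply Lemma A.1 with $n=P$, $e=0$, and the pairs of all pumps with $|z_t|,|u_t|\le\epsilon$.

Next apply Lemma A.2 with $C\ge|\mathcal S|+2$ and $\kappa=H\min\{\eta,1\}/C$, and start the episodes at the state $f$. Each state receives exactly the input $u^x$ of its pump. The prescribed policies therefore form a run, and (4) holds. ∎

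### B.2 The linearized rule

A *linear solution* is a solution of the recursion (2) without its remainder. For a $P$-periodic one, put
$$\ell=\sum_tN_tu_t,\qquad q=\sum_tN_tu_tz_t,$$
with sums over one period.

**Lemma B.1.** For all large $P$ and every nonzero zero-sum $N\in\mathbb R^P$, some periodic linear solution has $\ell=0$ and $q>0$.

*Proof.* Define the impulse response $g$ by
$$\sum_{i\ge0}g(i)\zeta^i=\frac{\sum_i\beta_i\zeta^i}{1-\sum_i\alpha_i\zeta^i},\qquad g(i)=0\ \text{ for }i<0.$$
By Assumption 2.1, $g(i)$ converges geometrically to a nonzero limit. Let $b$ be the first index with $g(b)\ne0$. The delay gives $b\ge2$.

If $u$ is finitely supported on $\mathbb Z$ and has sum zero, its response $z=-g*u$ decays geometrically. Summing all shifts of $(z,u)$ by multiples of $P$ gives a periodic linear solution. We use only solutions of this form.

Suppose the lemma fails for vectors $N=N^{(P)}$ along a sequence $P\to\infty$. Index the cycle by the integers in $(-P/2,P/2]$. Rotate so that $|N_0|$ is largest, and scale by a positive number so that $\max_{t\ne0}|N_t|=1$.

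**Case 1: along a subsequence, there are indices $j$ with $|j|\to\infty$ and $|N_j|$ bounded away from zero.**

For $t\in\{0,j\}$, take the zero-sum input supported on $\{t-b,t-1,t\}$ with
$$u_{t-b}=1,\qquad u_t=-\frac1{g(b)N_t}.$$
All $u_s$ and $N_su_s$ are bounded uniformly in $P$. The response vanishes before $t$, equals $-g(b)$ at $t$, and then decays geometrically.

The matrix of $q$ on these two solutions therefore tends to the identity. Some nonzero combination of them has $\ell=0$. For large $P$ it also has $q>0$, a contradiction.

**Case 2: no such subsequence exists.**

Pass to a subsequence on which $N_t\to n_t$ for each $t\ne0$ and $1/N_0\to\lambda_0$. Since Case 1 fails, $n_t\to0$ as $|t|\to\infty$, and $n_t\ne0$ for some $t\ne0$. Set $n_0=1$, and set $\lambda_t=1$ for $t\ne0$.

Let $W$ be the space of finitely supported $v$ with $\sum_tn_tv_t=0$. We claim that
$$\Phi(v):=\sum_{t,j}n_tv_t\,g(t-j)\,\lambda_jv_j\ge0\qquad\text{on }W. \tag{7}$$
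Take a large $r>0$ beyond the support of $v$. Put $u_t=v_t$ for $t\notin\{0,r\}$ and $u_0=v'/N_0$. Choose $v'$ and $u_r$ so that $\sum_tu_t=0$ and $\ell=0$. This linear system has determinant of absolute value $|1-N_r/N_0|\ge1/2$ for large $r$ and $P$.

Let $P\to\infty$ and then $r\to\infty$. Both $u_r$ and $z_r$ stay bounded, $N_r\to0$, and $v'\to v_0$. Thus $q\to-\Phi(v)$. Since $q\le0$ by assumption, (7) follows.

By (7), every $y\in W$ with $\Phi(y)=0$ is $\Phi$-orthogonal to $W$. Let $\Sigma$ be the support of $n$, so $|\Sigma|\ge2$. We draw two consequences.

(i) *If $j\notin\Sigma$, then $g(t-j)$ is the same for all $t\in\Sigma$.* Indeed, $e_j\in W$ and $\Phi(e_j)=0$. Its cross term with $e_t/n_t-e_{t'}/n_{t'}\in W$ is $g(t-j)-g(t'-j)$.

(ii) *If $t<0$, then $t-1$ and $t$ are not both in $\Sigma$.* Otherwise $y=e_t/n_t-e_{t-1}/n_{t-1}$ lies in $W$, and $\Phi(y)=0$ because $g(1)=0$. But its cross term with $e_{t-b}-n_{t-b}e_t/n_t\in W$ is $g(b)\ne0$.

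If $t'<t$ are in $\Sigma$, then $t-b\in\Sigma$. Otherwise (i) would give $g(b)=g(b+t'-t)=0$. We now choose a point $t$.

- If $\Sigma$ has a least element $t_0$, then $\Sigma\subset t_0+b\mathbb Z$ and $t_0+b\in\Sigma$. Take $t=t_0+b$.
- Otherwise, take any negative $t\in\Sigma$. Then $t-ib\in\Sigma$ for all $i\ge0$.

In both cases $t$ and $t-b$ lie in $\Sigma$, while $t-ib-1\notin\Sigma$ for all $i\ge0$. The latter uses $b\ge2$ in the first case and (ii) in the second.

By (i), $g(ib+1)=g((i-1)b+1)$ for every $i\ge0$. Hence $g(ib+1)=g(1)=0$ for all $i$, which contradicts the nonzero limit of $g$. ∎

### B.3 Exact pumps

**Lemma B.2.** For all large $P$, every nonzero zero-sum $N\in\mathbb R^P$ is served by pumps with arbitrarily small $\|z\|_\infty$ and $\|u\|_\infty$.

*Proof.* Take $(z^0,u^0)$ from Lemma B.1. For small $s>0$, look for a pump
$$z=s(z^0+y),\qquad u=s(u^0+\theta\mathbf 1),\qquad(y,\theta)\in E\times\mathbb R.$$
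The rule becomes
$$y_t-\sum_i\alpha_iy_{t-i}+\theta\sum_i\beta_i=s^{-1}\mathrm{Rem}_t(z,u),$$
where $\mathrm{Rem}$ is the remainder in (2).

The left side is an isomorphism $E\times\mathbb R\to\mathbb R^P$. This follows in the Fourier basis from Assumption 2.1. The right side is continuous in $(y,\theta)$ and tends to zero uniformly on the unit ball as $s\to0$. Brouwer's theorem thus gives a solution with $(y,\theta)=o(1)$.

Since $N$ has sum zero, $\langle N,u\rangle=0$ exactly. Also $p_t=\frac12+\frac s4z_t^0+o(s)$. By (1),
$$\langle N,a^+\rangle=\langle N,a^-\rangle=-\sum_tN_tp_tu_t=-\frac{s^2}{4}\,q(z^0,u^0)+o(s^2)<0. \tag{8}$$
∎

## C DAPO for Fixed Costs

Write $X_t=\eta V^t(s)$ and $\delta_t=z_{t+1}-z_t$. If $\delta_t\ge0$, rule (5) is
$$\delta_{t+1}=(1-r_t)X_t-\big(p_t+r_t(1-p_t)\big)u_t,\qquad r_t=p_t+(1-p_t)e^{-\delta_t}. \tag{9}$$
The case $\delta_t\le0$ is obtained by exchanging the two actions.

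### C.1 Proof of Theorem 4.1

Take a period $P\ge22$ of $f$, and center $f$. A nonzero $N\in E$ has two nonzero coordinates. Name them $i,j$ so that $j-i\in[1,P/2]$ modulo $P$. Then one of the four pairs $(\pm e_i,\pm e_j)$ serves $N$.

Apply Lemma A.1 to these pairs and the zero pair, with $e=0$. Condition (6) is open and $\mathcal S$ is finite. So, for large $L$, Lemma C.1 lets us replace each nonzero pair by the pair of an exact solution of (9) with $X_t=L+x_t$. Lemma A.2 with $\kappa=1$ produces exactly these values and advantages. ∎

### C.2 Pumps with two flips

**Lemma C.1.** Fix $P\ge22$, $x\in\mathbb R^P$, $1\le j\le P/2$, and signs $\sigma,\sigma'$. For large $L$, equation (9) with $X_t=L+x_t$ has a $P$-periodic solution whose pair tends to $(\sigma e_0,-\sigma'e_j)$ as $L\to\infty$.

*Proof.* We will keep $|z_t|=\Omega(L)$ and $u_t=O(1)$. Equation (9) then has two regimes:

- If $z_t\delta_t\ge0$, then $\delta_{t+1}=-u_t+o(1)$.
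- If $z_t\delta_t<0$, then $\delta_{t+1}=\operatorname{sign}(\delta_t)(1-e^{-|\delta_t|})X_t-e^{-|\delta_t|}u_t+o(1)$.

At each step we either choose $u_t$, or prescribe $\delta_{t+1}$ and solve (9) exactly for $u_t$. Let $\theta=1-e^{-1}$, and let $\tau\in[0.9,1.1]$ be a parameter.

*First flip.* Start from $z_{-4}=-(1+\theta/2)L$ and $\delta_{-4}=0$. Prescribe $\delta_{-3}=1/L$ and $\delta_{-2}=1$, which requires $u_{-4},u_{-3}=o(1)$. Choose $u_{-2}=u_{-1}=0$ and $u_0=\sigma$. Up to $O(1)$ errors,
$$(\delta_{-1},\delta_0,\delta_1)=(\theta,1,1)L,\qquad(z_0,z_1,z_2)=\big(\tfrac\theta2-1,\ \tfrac\theta2,\ \tfrac\theta2+1\big)L.$$
Prescribe $\delta_t=0$ for $2\le t\le j$, which requires inputs $o(1)$.

*The input at time $j$.*

- If $\sigma'=1$, prescribe $\delta_{j+1}=-\tau$ and set $k=j+1$. Then $u_j=\tau+o(1)$.
- If $\sigma'=-1$, prescribe $(\delta_{j+1},\delta_{j+2},\delta_{j+3})=(1,-1/L,-\tau)$ and set $k=j+3$. Then $(u_j,u_{j+1},u_{j+2})=(-1,0,\tau-1)+o(1)$.

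*Second flip.* Choose $u_k=u_{k+1}=u_{k+2}=0$. Up to $O(1)$ errors,
$$(\delta_{k+1},\delta_{k+2},\delta_{k+3})=-(1-e^{-\tau},1,1)L,$$
and $z_{k+2}>0>z_{k+3}$, both of order $L$. Prescribe $\delta_t=0$ for $k+4\le t\le P-4$, which requires inputs $o(1)$.

*Closing the cycle.* The sum $\sum_{t=-4}^{P-5}\delta_t$ is continuous in $\tau$ and equals $(e^{-\tau}-e^{-1})L+O(1)$. It vanishes at some $\tau=1+O(1/L)$, and the solution is then periodic. Finally, $u\to\sigma e_0+\sigma'e_j$, $p_0\to0$ and $p_j\to1$, so (1) gives the claimed pair. ∎

## D Uniform Initialization

Put $t=k-2$, so that $z_0=0$. Rule (3) with $d=1$ reads
$$z_1=-u_0,\qquad z_{t+2}=z_{t+1}-\omega(z_t,z_{t+1})u_t\quad(t\ge0). \tag{10}$$
Here, if $p,p'$ are the probabilities corresponding to $z,z'$,
$$\omega(z,z')=(1-p)\,w\Big(\frac{p'}{p}\Big)+p\,w\Big(\frac{1-p'}{1-p}\Big).$$
This function is continuous near the origin, equals $1$ there, and satisfies $\omega(-z,-z')=\omega(z,z')$.

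Take a period $P\ge20$ of $f$. We now use sequences that are $P$-periodic from $t=3$, viewed as vectors indexed by $0,\dots,P+2$. We call $\{3,\dots,P+2\}$ the cycle. A pump is a solution of (10) of this form. Small pumps are parametrized continuously by $\xi=(u_0,z_3,\dots,z_{P+2})$.

### D.1 Proof of Theorem 5.1

By Lemma D.1 below, Lemma A.1 applies with $e=\bar e_0$ and pumps of size at most $\epsilon$. Apply Lemma A.2 as in Appendix B.1. By induction on $t$, the run from the uniform policy follows the pumps. The initial state is $\bar f+\mu\bar e_0$, which equals $f$ plus a constant for $t\ge1$. ∎

### D.2 Pumps with a transient

**Lemma D.1.** Every nonzero zero-sum $N$ with $N_0\ge0$ is served by arbitrarily small pumps.

*Proof.* **Step 1: the linear problem.** Set $\omega\equiv1$, and define $\ell$ and $q$ as before, with sums over $0,\dots,P+2$. Then $z_1=-u_0$ and $z_2=-2u_0$. The inputs are constrained only by $u_2=u_{P+2}$ and by having sum zero on the cycle. We find a solution with $\ell=0<q$.

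Suppose first that $N$ has two support points on the cycle at cyclic distance at least $4$. For each such point $t$, take $u_0=0$ and $z=e_t+N_te_{t+1}$ on the cycle. These two solutions are $q$-orthogonal and have $q=N_t^2>0$. A nonzero combination with $\ell=0$ works.

Otherwise the support on the cycle lies in an arc of at most four points. The inputs on that arc, together with $u_0,u_1,u_2$, are then independent variables once $u_2$ and $u_{P+2}$ are identified. Two cases are immediate:

- If $N_0>0$ and $N_1\ne0$, use only the inputs $u_0=1$ and $u_1=-N_0/N_1$. Then $\ell=0$ and $q=N_0$.
- If $N=N_0(e_0-e_2)$, take $u_0=u_2=1$. Then $\ell=0$ and $q=2N_0$.

In each remaining case, the table gives a solution $(z',u')$ with $N_tu'_t=0$ for all $t$. Adding $s(z',u')$ to a solution preserves $\ell$ and changes $q$ by $s\psi$, where $\psi=\sum_tN_tz'_tu_t$.

| Case | Solution $(z',u')$ | $\psi$ on $\ker\ell$ |
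|---|---|---|
| $N_0=0\ne N_1$ | only input $u'_0=-1$ | $-N_1u_1$ |
| $N_1=0\ne N_2$, support meets the cycle | only input $u'_1=-1$ | $-N_0u_0-N_2u_2$ |
| $N_1=N_2=0$ | $u'_0=0$ and $z'=e_i$, where $i$ is the first support point of the arc | $N_iu_i$ |

It suffices that the functional in the last column is not a multiple of $\ell$, since then $q$ is unbounded above on $\ker\ell$. The coefficients of $\ell$ sum to zero, which settles the first and third rows. In the second row, proportionality would give $N_0=-N_2\ne0$. Comparing coefficients would then force $N$ to vanish on the cycle, contrary to the case assumption.

**Step 2: exact pumps.** The exact pump with parameter $\xi$ differs from the linear one by $o(\|\xi\|)$.

If $\ell\not\equiv0$, take $\xi$ from Step 1 and $\xi'$ with $\ell(\xi')=1$. The pump with parameter $s(\xi+\theta\xi')$ has $\langle N,u\rangle=s(\theta+o(1))$, uniformly for $|\theta|\le1$. By the intermediate value theorem, this vanishes at some $\theta=o(1)$. Then (8) applies.

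If $\ell\equiv0$, then $N$ is a multiple of $e_2-e_{P+2}$. Take a small $u_0\ne0$, so that $z_2\ne0$. Put $z_{P+2}=-z_2$, take $z_4\ne0$ small, and set the other cycle coordinates to zero. The symmetry of $\omega$ gives $u_2=u_{P+2}\ne0$. Hence
$$\langle N,a^\pm\rangle=-N_2u_2(p_2-p_{P+2}),$$
which is negative for one sign of $z_4$. ∎
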